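\documentclass{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{Sharp worst-case rates for $\ell_1$-penalized Huber regression\\ beyond $L$-subexponential covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sasai showed that $\ell_1$-penalized Huber regression attains the Gaussian error bound in sparse linear regression when the covariates are isotropic and subexponential. We determine its worst-case rate for heavier tails, as long as this rate is below the noise level. As in that work, the noise is independent of the covariates, has a finite second moment and need not be centered. For subWeibull covariates of order $\alpha\le1$, the Gaussian rate at confidence $1-\delta$ is multiplied by $1+n^{-1/2}\log^{1/\alpha-1/2}(d/(s\delta))$. For covariates with $q>2$ moments and a fixed confidence level, the rate is
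\[
\sqrt{s\log(d/s)/n}+(\gamma^q s/n)^{1/(q+4)}+\gamma^{1-1/q},\qquad \gamma=\sqrt s\,d^{1/q}/n .
\]
Whenever these rates exceed the Gaussian one by a large constant factor, our lower bounds hold simultaneously for all tuning parameters and for a class of convex losses that includes the Huber, absolute and squared losses.
\end{abstract}

\section{Introduction}
Consider the linear model
\begin{align}
y_i=x_i^\top\beta^*+\xi_i,\qquad i=1,\dots,n,
\end{align}
in which $\beta^*\in\R^d$ has at most $s$ nonzero entries and $d/s\ge3$. The covariates $x_i$ are i.i.d., centered and isotropic. The noises $\xi_i$ are i.i.d., independent of the covariates, and satisfy $\E\xi_i^2\le\sigma^2$. For $\delta\in(0,1/3]$ put
\begin{align}
\kappa=\log(d/s),\qquad t=\log(1/\delta),\qquad r_{d,s}=\sqrt{\frac{s\kappa}{n}},\qquad r_0=\sqrt{\frac{s\kappa+t}{n}} .
\end{align}
For Gaussian data the benchmark is
\begin{align}\label{gauss}
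\PP\big(\|\hat\beta-\beta^*\|_2\le C\sigma r_0\big)\ge1-\delta\qquad\text{whenever } r_0\le c,
\end{align}
which is of the minimax order; see \cite{BLT}. Sasai \cite{Sasai} proved that $\ell_1$-penalized Huber regression satisfies \eqref{gauss} for all $L$-subexponential covariates. A loss designed for heavy-tailed noise thus gives some protection against heavy-tailed covariates. That paper leaves open whether the protection extends to subWeibull covariates or to covariates with finitely many moments.

We answer this question with matching upper and lower bounds. For subWeibull covariates of order $\alpha<1$, the bound \eqref{gauss} holds over the class exactly when, in addition, $n\gtrsim\log^{2/\alpha-1}(d/(s\delta))$. For covariates with $q>2$ moments and fixed $\delta$, two new regimes lie between the Gaussian rate and inconsistency. For example, let $q=4$, $s=1$ and $d=n^a$. The worst-case error of the best-tuned estimator, divided by $\sigma$, has the following order.
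\begin{center}
\begin{tabular}{cccc}
$0<a\le1$&$1<a\le2$&$2\le a<4$&$a\ge4$\\\hline
\rule{0pt}{13pt}$\sqrt{(\log n)/n}$&$n^{-(5-a)/8}$&$n^{-3(4-a)/16}$&at least a constant
\end{tabular}
\end{center}

Throughout, $c$ and $C$ are positive constants whose values may vary. They may depend on the parameters $\alpha,q,L$ of the covariate class, and we say explicitly when they depend on $\delta$. We write $A\lesssim B$ for $A\le CB$.

\section{Related work, the estimators and key ideas}
\subsection{Some definitions}
For a random variable $f$ let $\|f\|_{L_k}=(\E|f|^k)^{1/k}$.
\begin{definition}[Covariate classes]
Let $x\in\R^d$ be centered and isotropic, and let $L\ge1$, $\alpha\in(0,1]$ and $q>2$. We call $x$ $(\alpha,L)$-subWeibull if $\|x^\top v\|_{L_k}\le Lk^{1/\alpha}\|v\|_2$ for all $v$ and all $k\ge2$. We say that $x$ has $(q,L)$-bounded moments if $\|x^\top v\|_{L_q}\le L\|v\|_2$ for all $v$.
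\end{definition}
Up to a factor depending on $\alpha$, the first condition is the bound $\|x^\top v\|_{\psi_\alpha}\le L\|v\|_2$. The case $\alpha=1$ is the class of \cite{Sasai}.
\begin{definition}[Subquadratic loss]
An even convex function $\rho:\R\to\R$ is subquadratic if it is differentiable on $(0,\infty)$ and $\rho'(u)/u$ is positive and nonincreasing there.
\end{definition}
Examples are the Huber loss with any threshold, and $|u|^a$ for $1\le a\le2$.

\subsection{Related work}
Upper bounds for penalized Huber regression with subGaussian or subexponential covariates appear in \cite{SZF,PSZ,Sasai}. Kuchibhotla and Chakrabortty \cite{KC} give upper bounds for the lasso under coordinatewise subWeibull tails. Their class contains ours, so our lower bound applies to it. Fan, Wang and Zhu \cite{FWZ} work with fourth moments and shrink the data before fitting.

The closest lower bound is due to Lecu\'e and Mendelson \cite[Theorem C$'$]{LM}. They show that, with $q$ moments, noiseless basis pursuit can fail on $1$-sparse vectors when $n\le c(d/\log d)^{1/q}$. We borrow their idea of columns with one very large entry. In the other direction, Dirksen, Lecu\'e and Rauhut \cite[Corollary 5.3]{DLR} prove stable recovery by constrained basis pursuit for independent subWeibull entries, under the extra condition $n\gtrsim(\log d)^{2/\alpha-1}$. These results concern whether recovery succeeds. They do not identify the estimation rate under random noise. Our theorems show that this rate deteriorates long before recovery fails: in the table above it does so from $d\approx n$, whereas the counterexample of \cite{LM} needs $d\gtrsim n^4$.

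\subsubsection{Other related work}
The effect of a single leverage point on the tails of regression estimators is classical \cite{HJKP}. Our lower bounds concern the estimators \eqref{est} and are not minimax bounds. Depersin \cite{Dep} attains \eqref{gauss} under weaker moment assumptions with a median-of-means estimator, for which no efficient algorithm is given. Standardizing the columns also weakens the moment requirements of $\ell_1$ methods \cite{Oli,VO}, and our lower bounds do not cover such preprocessing.

\subsection{The estimators and key ideas}
We study the minimizers $\hat\beta$ of
\begin{align}\label{est}
\frac1n\sum_{i=1}^n\rho(y_i-x_i^\top\beta)+\lambda\|\beta\|_1,\qquad\lambda>0 .
\end{align}
Let $h(u)=\max\{-1,\min\{u,1\}\}$ and $H(u)=\int_0^uh$. The Huber loss with threshold $\tau$ is $\rho(u)=\tau^2H(u/\tau)$. With this loss, \eqref{est} is the estimator of \cite{Sasai}, where $\tau$ is written $\lambda_o\sqrt n$.

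Here is the intuition, for $\sigma$ and $\tau$ of order one. Call an entry $x_{ij}$ a \emph{spike} if $|x_{ij}|>M$, where $M$ is of order $n\lambda$. The coefficient $\beta_j$ can then absorb the $i$th residual at little cost, like an outlier parameter in the mean-shift form of Huber regression \cite{SO}. The usual analysis takes $\lambda$ larger than the sup-norm of the gradient, so that this never happens. With $q$ moments that can require $M\approx(nd)^{1/q}$, which is wasteful.

Suppose instead that a fraction $p\approx dM^{-q}$ of the rows contain spikes. Three errors compete:
\begin{itemize}
\item shrinkage of the true coefficients costs $\sqrt s\,M/n$;
\item the spikes create $np$ false coefficients of size $1/M$, which cost $\sqrt{np}/M$;
\item the absorbed rows drop out of the fit, so the remaining covariates are no longer centered, which can cost $p^{1-1/q}$.
\end{itemize}
Balancing these gives our rate. The error vector need not lie in the usual cone of approximately sparse vectors. The main step of the upper bound is to subtract from it an explicit vector of false coefficients and to test the optimality conditions against the remainder.

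\section{Main results and key propositions}
All proofs are in the Appendix. We keep the model of \cite{Sasai} apart from the tails of the covariates.
\begin{assumption}\label{ass}
(i) The $x_i$ are i.i.d.\ with $\E x_i=0$ and $\E x_ix_i^\top=I$. (ii) The $\xi_i$ are i.i.d., independent of the $x_i$, and $\E\xi_i^2\le\sigma^2$. (iii) $\beta^*$ is $s$-sparse and $d/s\ge3$.
\end{assumption}
Define
\begin{align}
R_\alpha=r_0\Big(1+\frac{(\kappa+t)^{1/\alpha-1/2}}{\sqrt n}\Big),\qquad
R_q=r_{d,s}+\Big(\frac{\gamma^qs}{n}\Big)^{\frac1{q+4}}+\gamma^{1-\frac1q},\qquad \gamma=\frac{\sqrt s\,d^{1/q}}n .
\end{align}
Let $\mathcal E$ be the infimum of $\|\hat\beta-\beta^*\|_2$ over all subquadratic $\rho$, all $\lambda>0$ and all minimizers of \eqref{est}. A lower bound on $\mathcal E$ applies to every way of tuning, even one that sees both the sample and $\beta^*$.

\begin{theorem}[SubWeibull covariates]\label{t:W}
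Let $\alpha\in(0,1]$ and $\delta\in(0,1/3]$. There are constants $c,C,c_s$ such that the following hold.
\begin{itemize}
\item[(i)] Suppose that Assumption \ref{ass} holds, that $x_i$ is $(\alpha,L)$-subWeibull and that $R_\alpha\le c$. Use the Huber loss with $\tau=4\sigma$ and $\lambda=c_s\sigma R_\alpha/\sqrt s$. With probability at least $1-\delta$, every minimizer satisfies $\|\hat\beta-\beta^*\|_2\le C\sigma R_\alpha$.
\item[(ii)] Suppose that $L\ge L_0(\alpha)$ and $\min\{R_\alpha,1\}\ge Cr_0$. Then some model satisfying Assumption \ref{ass} with $(\alpha,L)$-subWeibull covariates has $\PP(\mathcal E\ge c\sigma\min\{R_\alpha,1\})>\delta$.
\end{itemize}
\end{theorem}

\begin{theorem}[Covariates with $q$ moments]\label{t:q}
Let $q>2$.
\begin{itemize}
\item[(i)] For each $\delta\in(0,1/3]$ there are $c,C,c_s$, depending also on $\delta$, such that the following holds. Suppose that Assumption \ref{ass} holds, that $x_i$ has $(q,L)$-bounded moments and that $R_q\le c$. Use the Huber loss with $\tau=4\sigma$ and $\lambda=c_s\sigma R_q/\sqrt s$. With probability at least $1-\delta$, every minimizer satisfies $\|\hat\beta-\beta^*\|_2\le C\sigma R_q$.
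\item[(ii)] Suppose that $L\ge L_0(q)$ and $\min\{R_q,1\}\ge Cr_{d,s}$. Then some model satisfying Assumption \ref{ass} with $(q,L)$-bounded moments has $\PP(\mathcal E\ge c\sigma\min\{R_q,1\})\ge1/2$.
\end{itemize}
\end{theorem}

If the rate is small and the second hypothesis of part (ii) fails, then part (i) is already of the Gaussian order. Thus the two theorems determine the worst-case rate. For fixed $\delta$ and $r_{d,s}\to0$, Theorem \ref{t:q} gives the Gaussian rate when $d\le sn^{q/2-1}$, and excludes it when $d/(sn^{q/2-1}\kappa^{q/2+2})\to\infty$.

Two of the lower bounds use noise with nonzero mean, which Assumption \ref{ass} and \cite{Sasai} allow. They are the last term of $R_q$, and Theorem \ref{t:W}(ii) for $\delta\ge s/d$. The others use symmetric noise. We do not determine the worst case over symmetric noise alone.

The failure of \eqref{gauss} is not confined to specially built distributions. A short variant of the argument of \cite{LM} gives the following converse to the theorem of \cite{Sasai}.
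\begin{theorem}\label{t:iid}
Let the entries $x_{ij}$ be i.i.d.\ from a fixed law with mean $0$ and variance $1$ that is not subexponential. For every $\eta>0$ there are arbitrarily large $n$ and $d$ with $\log d\le\eta n$ such that, with probability at least $1-2/n$, every minimizer of \eqref{est} has $\hat\beta_1=0$, for all $\rho:\R\to\R$, all $\lambda>0$ and all responses.
\end{theorem}

We now state the four propositions behind Theorems \ref{t:W} and \ref{t:q}. In the first three, Assumption \ref{ass} holds and we rescale so that $\sigma=1/4$ and $\rho=H$. Put
\[
\|w\|_\sharp=\max\{\|w\|_2,\|w\|_1/\sqrt s\},\qquad \|Z\|_*=\sup_{\|w\|_\sharp\le1}Z^\top w .
\]
Given a spike level $M\in(0,\infty]$, let $G=\{i:\|x_i\|_\infty\le M\}$ be the set of rows without spikes, and let
\[
D(w)=\sum_{i\in G}\big(h(\xi_i)-h(\xi_i-x_i^\top w)\big)\,x_i^\top w .
\]
Each term of $D(w)$ is nonnegative. Let $\eps_i$ be Rademacher variables independent of everything else.

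\begin{proposition}\label{p:curv}
Let $x_i$ have $(q,L)$-bounded moments. There is $c_0>0$ such that, if $\PP(1\notin G)\le c_0$ and $\E\|\sum_{i\in G}\eps_ix_i\|_*\le c_0n$, then with probability at least $1-e^{-c_0n}$,
\[
D(w)\ge c_0n\|w\|_2\min\{\|w\|_2,1\}\qquad\text{for all $w$ with }\|w\|_\sharp\le6\|w\|_2 .
\]
\end{proposition}

\begin{proposition}\label{p:grad}
Let $x_i$ be $(\alpha,L)$-subWeibull, and let $\zeta_i\in[-1,1]$ be i.i.d.\ and independent of the $x_i$. For $k=\kappa+t$,
$\big(\E\|\sum_i\zeta_ix_i\|_*^k\big)^{1/k}\lesssim nR_\alpha$.
\end{proposition}

\begin{proposition}\label{p:split}
Let $x_i$ have $(q,L)$-bounded moments, let $r=R_q\le c$ and let $M=nr/\sqrt s$. Then the hypotheses of Proposition \ref{p:curv} hold. Moreover, with $C_1=C/\delta$ and with probability at least $1-\delta/2$, for every $\lambda>0$ and every minimizer we can write $\hat\beta-\beta^*=w+z$, where
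\begin{align}\label{basic}
\|z\|_2\le C_1r,\qquad n\lambda\big(\|w\|_1-2\sqrt s\|w\|_2\big)+D(w)\le C_1nr\big(\|w\|_\sharp+r\big).
\end{align}
\end{proposition}

The lower bounds in Theorems \ref{t:W} and \ref{t:q} come from one family of designs. Let $S=\{1,\dots,s\}$ and $d'=d-s-1\ge d/3$, and write $x=(x_S,x_0,x')\in\R^s\times\R\times\R^{d'}$. Choose $p\in(0,1/3]$, a number $K\ge0$ with $pK^2\le1/12$, and a symmetric random vector $b\in\R^{d'}$ with $\E bb^\top=\nu I$ and $p\nu\le1/2$. With $g,g_0,g'$ independent and standard Gaussian, let
\begin{align}\label{design}
x=\begin{cases}
(\sqrt3\,g,\ \sigma_0g_0-3pK,\ 0)&\text{with probability }1/3\quad\text{(signal row)},\\
(0,\ 0,\ \sigma_1g')&\text{with probability }2/3-p\quad\text{(bulk row)},\\
(0,\ K,\ b)&\text{with probability }p\quad\text{(spike row)}.
\end{cases}
\end{align}
Here $\sigma_0^2=3-3pK^2-9p^2K^2$ and $\sigma_1^2=(1-p\nu)/(2/3-p)$. Both lie in $[3/4,3]$, and $3pK\le1/2$. The vector $x$ is centered and isotropic. For unit vectors $v=(v_S,v_0,v')$ and $k\ge2$,
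\begin{align}\label{mom}
\|x^\top v\|_{L_k}\le C\sqrt k+p^{1/k}\big(K+\|b^\top v'\|_{L_k}\big),
\end{align}
with an absolute constant $C$.

\begin{proposition}\label{p:low}
There is an absolute constant $\eta>0$ with the following property. Let $r_{d,s}/\eta\le r\le1$ and $M=nr/\sqrt s$, let $\beta^*$ be the indicator vector of $S$, and use the design \eqref{design}.

First, let $b$ be uniform on $\{\pm Me_j:j\le d'\}$, and suppose that $r^2/3\le p\le1/3$ and $9pM^2\le d$. Then $\PP(\mathcal E\ge\eta r)\ge1/2$ in each of these cases:
\begin{itemize}
\item[(a)] $p=M^2r^2/(3n)$, $K=0$, and $\xi_i$ is uniform on $\{\pm1\}$;
\item[(b)] $K=r/(6p)$ and $\xi_i=1$.
\end{itemize}
Second, let $p\le n^{-3}$, and let $\xi_i$ be symmetric, with $|\xi_i|=n^2$ with probability $n^{-4}$ and $|\xi_i|=1$ otherwise. Then $\PP(\mathcal E\ge\eta r)\ge pn^{-3}/100$ in each of these cases:
\begin{itemize}
\item[(c)] $K=0$, and the coordinates of $b$ are independent and symmetric, with $|b_j|=M$ with probability $s\kappa/d$ and $b_j=0$ otherwise;
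\item[(d)] $K=nr$ and $b=0$.
\end{itemize}
\end{proposition}

\appendix
\section{Proofs of the key propositions}
\subsection{Preparation}
Let $\|Z\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $Z$ in absolute value. The other entries are at most $\|Z\|_{(s)}/\sqrt s$, so $\|Z\|_*\le2\|Z\|_{(s)}$. We use two known facts. The first combines symmetrization and contraction \cite[Chapter 11]{BLM}. For the second, see \cite{HMO} or \cite[Theorem 3.1]{KC}.

\begin{lemma}\label{l:con}
Let $(f_i,L_i,a_i)$ be independent triples, where $f_i:\R\to\R$ is $L_i$-Lipschitz, $f_i(0)=0$, and $L_ia_i\in\R^d$ is integrable. For bounded $T\subset\R^d$,
\[
\E\sup_{v\in T}\sum_if_i(a_i^\top v)\le\sup_{v\in T}\sum_i\E f_i(a_i^\top v)+2\,\E\sup_{v\in T}\sum_i\eps_iL_ia_i^\top v .
\]
\end{lemma}

\begin{lemma}\label{l:sum}
Let $\alpha\in(0,1]$, and let $Y_1,\dots,Y_n$ be independent and centered with $\|Y_i\|_{L_k}\le Lk^{1/\alpha}$ for all $k\ge2$. Then $\|\sum_iY_i\|_{L_k}\lesssim\sqrt{nk}+k^{1/\alpha}$ for all $k\ge2$.
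\end{lemma}

The next lemma is a truncation bound of Fuk--Nagaev type.
\begin{lemma}\label{l:trunc}
Let $x_i$ have $(q,L)$-bounded moments, let $M\ge\max\{\sqrt{n\kappa},d^{1/q}\}$, and let $a_{ij}=x_{ij}1_{\{|x_{ij}|\le M\}}$. Then $Z=\sum_i\eps_ia_i$ satisfies $\E\|Z\|_*\lesssim\sqrt s\,M$.
\end{lemma}
\begin{proof}
Put $\mu=(q-2)\kappa/(qM)$. Since $\kappa\le q\log M$ and the logarithm is concave, $\mu|a_{ij}|\le(q-2)\log(1+|a_{ij}|)$. Using $\cosh u\le1+u^2e^{|u|}$, we get
\[
\E\cosh(\mu a_{ij})\le1+\mu^2\E(1+|x_{ij}|)^q\le e^{C'\mu^2}
\]
for a constant $C'$. As $n\mu^2\le\kappa$, this gives $\E e^{\mu|Z_j|}\le2e^{C'\kappa}$. Let $\theta=(C'+1)\kappa/\mu$. From $u_+^2\le2e^u$ we obtain $\E(|Z_j|-\theta)_+^2\le4\mu^{-2}s/d$. Hence
\[
\E\|Z\|_{(s)}\le\sqrt s\,\theta+\Big(\sum_j\E(|Z_j|-\theta)_+^2\Big)^{1/2}\le\sqrt s\,(\theta+2/\mu)\lesssim\sqrt s\,M.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{p:curv}}
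We use the small-ball method \cite{Men}. For a unit vector $v$, H\"older's inequality gives $3/4\le L^2\,\PP(|x_1^\top v|\ge1/2)^{1-2/q}$. So this probability is at least some $\theta=\theta(q,L)>0$. Define
\[
f_i(u)=1_{\{i\in G,\ |\xi_i|\le1/2\}}\min\{1,(4|u|-1)_+\}.
\]
Since $\PP(|\xi_i|\le1/2)\ge3/4$, we have $\E f_i(x_i^\top v)\ge\frac34(\theta-c_0)\ge\theta/2$ for small $c_0$. Apply Lemma \ref{l:con} to $-f_i$, with $L_i=4\cdot1_{\{i\in G\}}$ and $T=\{v:\|v\|_2=1,\ \|v\|_\sharp\le6\}$. It gives
\[
\E\inf_{v\in T}\sum_if_i(x_i^\top v)\ge(\theta/2-48c_0)n .
\]
For small $c_0$, the bounded differences inequality shows that the infimum is at least $\theta n/4$ with probability at least $1-e^{-c_0n}$.

On this event, for each $w\neq0$ with $\|w\|_\sharp\le6\|w\|_2$, at least $\theta n/4$ rows of $G$ have $|\xi_i|\le1/2$ and $|x_i^\top w|\ge\|w\|_2/4$. Each contributes to $D(w)$ at least
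$|x_i^\top w|\min\{|x_i^\top w|,1/2\}\ge\|w\|_2\min\{\|w\|_2,1\}/16$. \qed

\subsection{Proof of Proposition \ref{p:grad}}
Let $Z=\sum_i\zeta_ix_i$ and $m=\min\{s,\lfloor k/\kappa\rfloor\}\ge1$, and note that $k\ge2$. The average of $\|Z_I\|_2^2$ over the $m$-subsets $I$ of the $s$ largest coordinates is $(m/s)\|Z\|_{(s)}^2$. By Jensen's inequality,
\[
\Big(\frac ms\Big)^{k/2}\|Z\|_{(s)}^k\le\binom sm^{-1}\sum_{I\subset\{1,\dots,d\},\,|I|=m}\|Z_I\|_2^k .
\]
The unit sphere of $\R^m$ has a $1/2$-net of size at most $5^m\le5^k$. With Lemma \ref{l:sum}, this gives $\E\|Z_I\|_2^k\le C^k(\sqrt{nk}+k^{1/\alpha})^k$. Also $\binom dm/\binom sm\le(ed/s)^m\le e^{2k}$ and $s/m\le2(s\kappa+t)/k$. Therefore
\[
(\E\|Z\|_*^k)^{1/k}\lesssim\sqrt{(s\kappa+t)/k}\,\big(\sqrt{nk}+k^{1/\alpha}\big)=nR_\alpha .
\]
\qed

\subsection{Proof of Proposition \ref{p:split}}
Let $J_i=\{j:|x_{ij}|>M\}$. Write $x_i=a_i+b_i$, where $b_i$ is the restriction of $x_i$ to $J_i$. Put $q'=q/(q-1)\in(1,2)$ and $p=L^qdM^{-q}=L^q(\gamma/r)^q$. Then $\PP(i\notin G)\le\E|J_i|\le p$. The three terms of $r=R_q$ give, in order,
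\begin{align}\label{three}
\sqrt s/M\le r,\qquad np/M^2\lesssim r^2,\qquad p^{1-1/q}\lesssim r .
\end{align}
For small $c$ we have $p\le c_0\le1$, and so $M\ge d^{1/q}$. Also $M\ge\sqrt{n\kappa}$. By Jensen's inequality and Lemma \ref{l:trunc},
\begin{align}\label{rad}
\E\Big\|\sum_{i\in G}\eps_ix_i\Big\|_*\le\E\Big\|\sum_i\eps_ia_i\Big\|_*\lesssim nr .
\end{align}
This proves the first claim. We also record that, by H\"older's inequality and $\E|b_{ij}|\le1/M$,
\begin{align}\label{badmean}
\E1_{\{i\notin G\}}|x_i^\top v|\lesssim r\|v\|_2,\qquad \E1_{\{i\notin G\}}|a_i^\top v|\lesssim r\|v\|_2+\|v\|_1/M .
\end{align}

\paragraph{Step 1: the decomposition.}
Let $\Delta=\hat\beta-\beta^*$ and $u_i=h(\xi_i-x_i^\top\Delta)$. By optimality, $(n\lambda)^{-1}\sum_iu_ix_i$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta$. Since $u_i$ has the sign of the residual,
\begin{align}\label{sign}
u_ix_i^\top\Delta\le|u_i\xi_i| .
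\end{align}
Call a row $i\notin G$ \emph{isolated} if $J_i$ is disjoint from every other $J_l$. For an isolated row put
\[
P_i=\{j\in J_i:u_ix_{ij}\Delta_j>0\},\qquad m_i=\sum_{j\in P_i}|x_{ij}\Delta_j|,\qquad z^i=\min\{1,|\xi_i|/m_i\}\,\Delta_{P_i}.
\]
Put $z^i=0$ if $m_i=0$, and also for all other rows. Let $z=\sum_iz^i$ and $w=\Delta-z$. Then
\begin{align}\label{adm}
\operatorname{supp}z^i\subset J_i,\qquad\|z^i\|_1\le|\xi_i|/M,\qquad\text{the $z^i$ have disjoint supports.}
\end{align}
Outside the support of $\beta^*$, each $w_j$ is a nonnegative multiple of $\hat\beta_j$. Testing the subgradient against $w$ therefore gives
\begin{align}\label{kkt}
n\lambda\big(\|w\|_1-2\sqrt s\|w\|_2\big)\le\sum_iu_ix_i^\top w .
\end{align}

\paragraph{Step 2: a bound for each row.}
For every $i$ we have $b_i^\top z=b_i^\top z^i$. There are three kinds of rows outside $G$.
\begin{itemize}
\item If $i$ is isolated and $m_i\le|\xi_i|$, then $w$ vanishes on $P_i$. So $u_ib_i^\top w\le0$ and $u_ix_i^\top w\le|a_i^\top w|$.
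\item If $i$ is isolated and $m_i>|\xi_i|$, then $u_ib_i^\top z=|u_i\xi_i|$. So \eqref{sign} gives $u_ix_i^\top w\le|a_i^\top z|$.
\item If $i$ is not isolated, then $b_i^\top z=0$. So \eqref{sign} gives $u_ix_i^\top w\le|\xi_i|+|a_i^\top z|$.
\end{itemize}
For $i\in G$ we have $x_i=a_i$ and
\[
u_ix_i^\top w\le h(\xi_i-a_i^\top w)\,a_i^\top w+\min\{2,|a_i^\top z|\}\,|a_i^\top w| .
\]
To separate the last product, let $\phi(u)=\min\{r|u|^q,2|u|\}$, which is $2q$-Lipschitz. Let $\Phi(u)=|u|^{q'}$ on $[-2,2]$, continued by its tangent lines. Then $\Phi$ is convex and $4$-Lipschitz, and $\min\{2,|u|\}^{q'}\le\Phi(u)\le|u|^{q'}$. For all real $u,u'$,
\[
\min\{2,|u'|\}\,|u|\le\phi(u)+r^{1-q'}\Phi(u') .
\]
This is trivial if $\phi(u)=2|u|$, and follows from Young's inequality otherwise. If $w\ne0$, we use it with $u=a_i^\top w/\|w\|_\sharp$ and $u'=a_i^\top z$.

Define
\[
\phi_i(u)=\begin{cases}h(\xi_i)u+\phi(u),&i\in G,\\ |u|,&i\notin G,\end{cases}\qquad
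f_i(u)=\begin{cases}r^{1-q'}\Phi(u),&i\in G,\\ |u|/r,&i\notin G.\end{cases}
\]
Let $\mathcal Z$ be the set of all sums $\sum_iz^i$ of families satisfying \eqref{adm}, and set
\[
V_1=\sup_{\|v\|_\sharp\le1}\sum_i\phi_i(a_i^\top v),\qquad V_2=\sup_{z\in\mathcal Z}\sum_if_i(a_i^\top z),\qquad V_3=\sum_{i\notin G,\ i\text{ not isolated}}|\xi_i| .
\]
These variables are nonnegative and do not depend on $\lambda$ or $\hat\beta$. Summing the row bounds gives
\begin{align}\label{rows}
\sum_iu_ix_i^\top w\le-D(w)+\|w\|_\sharp V_1+(\|w\|_\sharp+r)V_2+V_3 .
\end{align}

\paragraph{Step 3: the size of $z$, $V_1$ and $V_3$.}
For $k=1,2$ let $Q_k=\sum_{i\notin G}|\xi_i/M|^k$. Every $z\in\mathcal Z$ has $\|z\|_1\le Q_1$ and $\|z\|_2^2\le Q_2$. By independence and \eqref{three},
\begin{align}\label{Q}
\E Q_1/M+\E Q_2\le np/M^2\lesssim r^2 .
\end{align}
Fix $v$ with $\|v\|_\sharp\le1$. Since $\E x_i=0$, we have $|\E1_{\{i\in G\}}h(\xi_i)x_i^\top v|\le\E1_{\{i\notin G\}}|x_i^\top v|$. Also $\E\phi(x_i^\top v)\le rL^q$. With \eqref{three} and \eqref{badmean}, this shows $\E\phi_i(a_i^\top v)\lesssim r$. Lemma \ref{l:con} and \eqref{rad} now give $\E V_1\lesssim nr$.

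Row $i$ shares a spike column with another row with probability at most $\E|J_i|\cdot nM^{-2}\lesssim r^2$. Hence $\E V_3\lesssim nr^2$.

\paragraph{Step 4: the size of $V_2$.}
The set $\mathcal Z$ depends on the sample, so we decouple. Let $I\subset\{1,\dots,n\}$ be a uniformly random subset, and let $z_I=\sum_{l\notin I}z^l$. Because $a_i^\top z^i=0$, the mean of $2a_i^\top z_I$ given $i\in I$ is $a_i^\top z$. By convexity,
\[
\sum_if_i(a_i^\top z)\le2\,\E_I\sum_{i\in I}f_i(2a_i^\top z_I) .
\]
It is therefore enough to bound $\E\sup_{z\in\mathcal Z_I}\sum_{i\in I}f_i(2a_i^\top z)$ for each fixed $I$. Here $\mathcal Z_I$ is defined like $\mathcal Z$ from the rows outside $I$ alone. Define $Q_k'\le Q_k$ in the same way, and let $J'=\bigcup_{l\notin I}J_l$. Condition on the rows outside $I$ and apply Lemma \ref{l:con}.

By \eqref{badmean} and $q'<2$, the first term in that lemma is at most
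\[
Cn\Big(\sqrt{Q_2'}+\frac{Q_1'}{Mr}+r^{1-q'}(Q_2')^{q'/2}\Big),
\]
whose expectation is $\lesssim nr$ by \eqref{Q}. For the second term, take $L_i=8r^{1-q'}$ if $i\in G$ and $L_i=2/r$ otherwise. H\"older's inequality and $r\gtrsim p^{1-1/q}$ give, for every $j$,
\[
\E L_i^2a_{ij}^2\lesssim r^{-2/(q-1)}+r^{-2}p^{1-2/q}\lesssim p^{-2/q}+p^{-1}\lesssim p^{-1}.
\]
All vectors in $\mathcal Z_I$ are supported on $J'$. So the second term is at most
\[
2\sqrt{Q_2'}\ \E\Big\|\Big(\sum_{i\in I}\eps_iL_ia_i\Big)_{J'}\Big\|_2\lesssim\sqrt{Q_2'}\sqrt{n|J'|/p},
\]
where the expectation is conditional. Since $\E|J'|\le np$, the Cauchy--Schwarz inequality and \eqref{Q} bound the expectation of the right side by $Cnr$. Thus $\E V_2\lesssim nr$.

By Markov's inequality, with probability at least $1-\delta/2$ we have $\sqrt{Q_2}\le C_1r$, $V_1+V_2\le C_1nr/2$ and $V_3\le C_1nr^2/2$. Now \eqref{basic} follows from \eqref{kkt} and \eqref{rows}. \qed

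\subsection{Proof of Proposition \ref{p:low}}
In this proof all constants are absolute and independent of $\eta$, which we take small. The range of $r$ gives
\begin{align}\label{range}
s\kappa\le\eta^2nr^2\le\eta^2n,\qquad\sqrt n\le\eta M,\qquad M\le nr\le n .
\end{align}
The requirements $pK^2\le1/12$ and $p\nu\le1/2$ hold in all four cases. In (a) and (b) this follows from $p\ge r^2/3$ and $\nu=M^2/d'$. In (c) and (d) it follows from $K^2,\nu\le n^2$.

\paragraph{Step 1: the Gaussian blocks.}
Condition on the row types, on the vectors $b_i$ of the spike rows and on the noise. Let $J$ be the union of the supports of the $b_i$. In Steps 1 and 2 we assume that $|J|\le n$ and that $|\xi_i|=1$ on all signal and bulk rows.

Let $U$ be the block formed by the signal rows and the first $s+1$ columns. Let $A$ be the block formed by the bulk rows and the last $d'$ columns, and let $A_T$ be its restriction to the columns in $T$. Put $v=\beta^*/\sqrt s$. With conditional probability at least $0.9$,
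\begin{gather*}
\|U\|+\|A_J\|+\Big|\sum_{\rm signal}\xi_ix_i^\top v\Big|+\Big|\sum_{\rm signal}\xi_i(x_{i0}+3pK)\Big|\le C\sqrt n,\\
\|A_J^\top\xi_{\rm bulk}\|_2\le C\sqrt{n|J|},\qquad\max_{|T|\le2n}\|A_T\|\le C\sqrt{n\kappa}.
\end{gather*}
The bounds involving $\xi$ follow from second moments. For the operator norms, recall that a standard Gaussian $m_1\times m_2$ matrix has norm above $\sqrt{m_1}+\sqrt{m_2}+u$ with probability at most $2e^{-cu^2}$ \cite[Section 7.3]{Ver}. The last bound uses a union bound over the at most $(ed/s)^{2n}$ sets $T$ of size $\min\{2n,d'\}$.

In addition, the columns $A_j$ are almost surely in general position: no vector $u$ satisfies $|A_j^\top u|=1$ for more than $n$ indices $j$.

\paragraph{Step 2: consequences of a small error.}
Suppose that, for some subquadratic $\rho$ and some $\lambda>0$, a minimizer has $\Delta=\hat\beta-\beta^*$ with $\|\Delta\|_2<\eta r$. Scale the objective so that $\rho'(1)=1$, and put $\Lambda=n\lambda$. There are $u_i\in\partial\rho(\xi_i-x_i^\top\Delta)$ such that $W=\sum_iu_ix_i$ satisfies
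\[
\|W\|_\infty\le\Lambda,\qquad W_j=\Lambda\operatorname{sgn}(\hat\beta_j)\quad\text{if }\hat\beta_j\ne0 .
\]
For $a>0$, the number $\rho'(a)$ lies between $1$ and $a$. For $a\le0$, every subgradient at $a$ has absolute value at most $\max\{1,|a|\}$. In both cases $u\in\partial\rho(a)$ implies $|u-1|\le2|a-1|$. By symmetry,
\begin{align}\label{lip}
|u_i-\xi_i|\le2|x_i^\top\Delta|\qquad\text{whenever }|\xi_i|=1 .
\end{align}
Among the last $d'$ coordinates, any $j\notin J$ with $\Delta_j\ne0$ has $|A_j^\top u_{\rm bulk}|=\Lambda>0$. So at most $2n$ of these $d'$ coordinates of $\Delta$ are nonzero. Step 1 and \eqref{lip} give
\[
\|(u-\xi)_{\rm signal}\|_2\le C\eta r\sqrt n,\qquad\|(u-\xi)_{\rm bulk}\|_2\le C\eta r\sqrt{n\kappa}.
\]

We now read off the three groups of coordinates of $W$, using \eqref{range}. Since $\hat\beta_j>0$ on $S$, we have $\sqrt s\,\Lambda=W^\top v\le C\sqrt n+C\eta nr$. Hence $\Lambda\le C\eta M$. The bound $|W_0|\le\Lambda$ then yields
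\begin{align}\label{one}
\Big|K\sum_{\rm spike}u_i-3pK\sum_{\rm signal}\xi_i\Big|\le C\eta nr .
\end{align}
Finally, $\|W_J\|_2\le\Lambda\sqrt{|J|}$ yields
\begin{align}\label{two}
\Big\|\sum_{\rm spike}u_ib_i\Big\|_2\le(\Lambda+C\sqrt n)\sqrt{|J|}+C\eta nr\sqrt\kappa\le C\eta M\big(\sqrt{|J|}+\sqrt{s\kappa}\big).
\end{align}
It remains to derive a contradiction from \eqref{one} and \eqref{two} in each case.

\paragraph{Step 3: cases (a) and (b).}
The assumptions of Step 1 always hold here. Let $N$ be the number of spike rows, and let $j(i)$ be the column of the spike in row $i$. Let $n_j$ be the number of spikes in column $j$, and put $Q=\sum_{j:n_j\ge2}n_j^2$. We have $\E Q\le2\sum_j\E n_j(n_j-1)\le2(np)^2/d'$ and $np\ge s\kappa/(3\eta^2)$. By the inequalities of Markov and Chebyshev, with probability at least $0.8$ there are at least $n/4$ signal rows, and
\[
np/2\le N\le2np,\qquad Q\le20(np)^2/d' .
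\]
On this event $s\kappa\le N$. Since $d'\ge3pM^2\ge M^2r^2$, we also have
\[
Q\le14\eta^2N,\qquad Mr\sqrt Q\le9N .
\]
Call a spike row \emph{lone} if $n_{j(i)}=1$. At least $N-Q\ge N/2$ spike rows are lone. Keeping only their columns in \eqref{two} gives
\begin{align}\label{lone}
\|u_{\rm lone}\|_2\le C\eta\sqrt N .
\end{align}

In case (a), \eqref{lip} gives $|u_i-\xi_i|\le2M|\Delta_{j(i)}|$ on spike rows. Hence
\[
\sqrt{N/2}\le\|\xi_{\rm lone}\|_2\le C\eta\sqrt N+2\eta Mr\le C\eta\sqrt N,
\]
because $M^2r^2=3np\le6N$. This is a contradiction.

In case (b) we have $Kr\le1/2$, so \eqref{lip} gives $|u_i|\le2+2M|\Delta_{j(i)}|$ on spike rows. By the Cauchy--Schwarz inequality, the sum of $|u_i|$ over the spike rows that are not lone is at most $2Q+2\eta Mr\sqrt Q\le C\eta N$. With \eqref{lone}, this gives $K|\sum_{\rm spike}u_i|\le C\eta KN\le C\eta nr$. But $3pK\sum_{\rm signal}\xi_i\ge nr/8$, which contradicts \eqref{one}.

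In both cases, $\mathcal E\ge\eta r$ with probability at least $0.8\cdot0.9>1/2$.

\paragraph{Step 4: cases (c) and (d).}
Consider the event that there is exactly one spike row $i$, that $\xi_i=n^2$, and that all other noises are $\pm1$. Its probability is
\[
\tfrac12\,np\,n^{-4}\big((1-p)(1-n^{-4})\big)^{n-1}\ge pn^{-3}/4 .
\]
In case (c) we also require $s\kappa/6\le|J|\le n$. Here $|J|$ is binomial with mean in $[s\kappa/3,s\kappa]$. By the Paley--Zygmund and Markov inequalities, the requirement holds with conditional probability at least $1/16-\eta^2\ge1/20$.

On these events the assumptions of Step 1 hold and $\|x_i\|_2\le n^{3/2}$. The $i$th residual is therefore at least $1$, so $u_i\ge1$. In case (c), \eqref{two} gives $M\sqrt{|J|}\le C\eta M\sqrt{|J|}$. In case (d), \eqref{one} gives $nr(1-3pn)\le C\eta nr$. Both are contradictions. The total probability is at least $0.9\,pn^{-3}/80\ge pn^{-3}/100$. \qed

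\section{Proofs of the main theorems}
\subsection{Proof of Theorems \ref{t:W}(i) and \ref{t:q}(i)}
Rescale so that $\sigma=1/4$ and $\tau=1$. We first show that, in both settings, \eqref{basic} and the conclusion of Proposition \ref{p:curv} hold together with probability at least $1-\delta$. In both, $e^{-c_0n}\le\delta/2$ if $c$ is small enough. For Theorem \ref{t:q}, the claim then follows from Proposition \ref{p:split} with $r=R_q$.

For Theorem \ref{t:W}, take $r=R_\alpha$, $M=\infty$, $z=0$ and $w=\hat\beta-\beta^*$. The covariates have bounded fourth moments, and Proposition \ref{p:grad} with $\zeta_i=\eps_i$ verifies the remaining hypothesis of Proposition \ref{p:curv}. As in \eqref{kkt}, optimality gives
\[
n\lambda\big(\|w\|_1-2\sqrt s\|w\|_2\big)+D(w)\le\sum_ih(\xi_i)x_i^\top w\le\Big\|\sum_ih(\xi_i)x_i\Big\|_*\|w\|_\sharp .
\]
By Proposition \ref{p:grad} and Markov's inequality, for a constant $C_1$ the dual norm exceeds $C_1nr$ with probability at most $(2e)^{-(\kappa+t)}\le\delta/2$. This proves the claim.

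Now take $\lambda=2C_1r/\sqrt s$. If $\|w\|_2\ge r$, dividing the second inequality in \eqref{basic} by $C_1nr$ gives
\[
\frac{\|w\|_1}{\sqrt s}+\frac{D(w)}{C_1nr}\le6\|w\|_2 .
\]
So $\|w\|_\sharp\le6\|w\|_2$, and Proposition \ref{p:curv} yields $c_0\min\{\|w\|_2,1\}\le6C_1r$. For small $c$ this forces $\|w\|_2\le6C_1r/c_0$. In all cases $\|\hat\beta-\beta^*\|_2\le\|w\|_2+\|z\|_2\le Cr$. \qed

\subsection{Proof of Theorem \ref{t:W}(ii)}
The noises in Proposition \ref{p:low} have $\E\xi_i^2\le2$, and the class of subquadratic losses is invariant under scaling. So we may take $\sigma=\sqrt2$, here and in the next proof. Let
\[
r=\min\{1,R_\alpha-r_0\}=\min\big\{1,\ \sqrt{s\kappa+t}\,(\kappa+t)^{1/\alpha-1/2}/n\big\}.
\]
Take the constant $C$ in the hypothesis large. Then $r\ge\min\{R_\alpha,1\}/2\ge r_0/\eta$. Consequently $(\kappa+t)^{2/\alpha-1}\ge n$. Since $n\ge C^2$, this implies $\max\{\kappa,t\}\ge20\log n$.

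In each case below we verify $\|x^\top v\|_{L_k}\lesssim k^{1/\alpha}$ by \eqref{mom}, with a constant depending only on $\alpha$. We use the inequality $u^ae^{-u/k}\le(ak)^a$, valid for $u,a>0$.

If $t\le\kappa$, use case (b) with $p=1/3$. This is allowed because $d\ge e^\kappa\ge n^{20}\ge3M^2$. Here $K\le1/2$, $M\le(2\kappa)^{1/\alpha}$ and $d'\ge e^\kappa/3$. Thus $\|b^\top v'\|_{L_k}\le M(d')^{-1/k}\lesssim k^{1/\alpha}$. The resulting probability is at least $1/2>\delta$.

If $\kappa<t\le s\kappa$, use case (c) with $p=e^{-t/2}\le n^{-10}$. Here $M\le\sqrt{2\kappa}\,(2t)^{1/\alpha-1/2}$. Each coordinate of $b/M$ has $\psi_2$-norm at most $(\kappa-\log\kappa)^{-1/2}\le\sqrt{2/\kappa}$. The coordinates are independent and centered, so $\|b^\top v'\|_{L_k}\lesssim M\sqrt{k/\kappa}$ \cite[Section 2.6]{Ver}. Hence
\[
p^{1/k}\|b^\top v'\|_{L_k}\lesssim e^{-t/(2k)}\,t^{1/\alpha-1/2}\sqrt k\lesssim k^{1/\alpha}.
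\]

If $t>s\kappa$, use case (d) with $p=e^{-t/2}$. Then $K\le(2t)^{1/\alpha}$ and $p^{1/k}K\lesssim k^{1/\alpha}$.

In the last two cases the probability is at least $e^{-t/2}n^{-3}/100>e^{-t}=\delta$. \qed

\subsection{Proof of Theorem \ref{t:q}(ii)}
Let $r=\min\{1,\max\{(\gamma^qs/n)^{1/(q+4)},\gamma^{1-1/q}\}\}$ and $M=nr/\sqrt s$, so that $M^q=d(r/\gamma)^q$. If the constant $C$ in the hypothesis is large, then $r\ge\min\{R_q,1\}/4\ge r_{d,s}/\eta$ and $M^{q-2}\ge3$.

If $r\le\gamma^{1-1/q}$, use case (b) with $p=r^{q/(q-1)}/3\in[r^2/3,1/3]$. Then $p\le(\gamma/r)^q/3$ and $pK^q\le1$.

Otherwise $\gamma<r$ and $r^{q+4}\le\gamma^qs/n$. Use case (a), where $p=nr^4/(3s)\ge r^2/3$. Again $p\le(\gamma/r)^q/3\le1/3$.

In both cases $pM^q\le d/3$. This gives the required condition $9pM^2\le d$. It also gives $p\,\E|b^\top v'|^q\le pM^q/d'\le1$. By \eqref{mom} the covariates have $(q,L_0(q))$-bounded moments, and Proposition \ref{p:low} completes the proof. \qed

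\subsection{Proof of Theorem \ref{t:iid}}
Since the law is not subexponential, there are arbitrarily large $M$ with $\PP(|x_{11}|>M)\ge e^{-\eta M/12}$. Let $n=\lfloor M/5\rfloor$ and $d=1+\lceil ne^{\eta n/2}\rceil$. For large $M$ we have $\log d\le\eta n$ and $\PP(|x_{11}|>5n)\ge e^{-\eta n/2}$.

Call a column $j\ge2$ a \emph{pivot} for row $i$ if $|x_{ij}|>5n$ and $\sum_{l\ne i}|x_{lj}|\le2n$. By independence and Markov's inequality, this has probability at least $e^{-\eta n/2}/2$. So every row has a pivot with probability at least $1-ne^{-n/2}\ge1-1/n$. By Chebyshev's inequality, the first column $X_1$ has $\|X_1\|_1\le2n$ with probability at least $1-1/n$.

On both events, choose one pivot for each row. The pivots are distinct, and they form a square matrix $B$ with $\|Bz\|_1\ge3n\|z\|_1$ for all $z$. Hence $X_1=Bz$ for some $z$ with $\|z\|_1\le2/3$. Given $\beta$ with $\beta_1\ne0$, add $\beta_1z$ to its pivot coordinates and set its first coordinate to zero. The fitted values are unchanged and the $\ell_1$ norm decreases by at least $|\beta_1|/3$. So $\beta$ does not minimize \eqref{est}. \qed

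\end{document}
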